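# A CHARACTERIZATION OF BALLS AMONG COMPACT PARETO SETS OF CONVEX ANALYTIC CRITERIA

Claude

*Autonomous unpublished manuscript*

We prove that a nonempty compact Pareto set of convex analytic criteria on $R^n$ is homeomorphic to a closed ball if, and only if, the Jacobian has the same rank at all properly efficient points. These points then form the interior of the ball. The same holds for the set of Pareto values when the criteria are convex, differentiable and definable in an o-minimal structure. Neither strict convexity nor a condition on the Hessians is needed. The result is compared with the known simplex theorems, and it is used to determine when the bounded complex of an essential real hyperplane arrangement is a ball.

Key words: Pareto minimum, properly efficient point, directions of constancy, topological ball, hyperplane arrangement.

## 1. INTRODUCTION

Consider differentiable convex criteria $\Phi^k: R^n\to R$, $k\in P=\{1,\dots,m\}$, and write $\Phi=(\Phi^1,\dots,\Phi^m)$. The *Pareto set* $X$ consists of the points at which no criterion can be lowered without raising another. By the results of Karlin [17] and Geoffrion [13], a point $x$ is *properly efficient* exactly when

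$$\sum_{k\in P}\lambda_k\nabla\Phi^k(x)=0\quad\text{for some }\lambda_1>0,\dots,\lambda_m>0 .$$

Zlobec [24] characterized all Pareto minima by means of the cones of directions of constancy, and he studied the discrepancy between the two notions. In his example $X$ is an interval and the discrepancy occurs at its two ends. We ask when this picture persists in higher dimensions. When is $X$ a ball whose boundary consists of the improperly efficient points?

Contractibility theorems for efficient sets go back to Peleg [20], and the description of a Pareto set as a curved simplex goes back to Smale [21]. Hamada et al. [14] and Hamada and Ichiki [15] proved that $X$ is a simplex if the criteria are strongly convex and the Jacobian has rank $m-1$ throughout $X$. Gebken, Peitz and Dellnitz [12] allow other ranks, but assume that the weighted sums have invertible Hessians. They show that a multiplier must vanish on the edge of the Pareto critical set.

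In [12], [14] and [15] the weights determine the solution, at least locally. This fails in the presence of directions of constancy, where one vector of weights may belong to many Pareto minima. For instance, for the criteria $(a_k^{\mathsf T}x-b_k)^2$ our question contains Zaslavsky's conjecture [23] on simple hyperplane arrangements, which was proved by Dong [7].

We answer the question for all convex analytic criteria with a nonempty compact Pareto set. The only obstruction is a change of rank among the properly efficient points. The common rank may have any value, and the rank may drop at the other Pareto minima. The main step, Proposition 4.1, shows that a small level surface around an improperly efficient value meets the properly efficient values in an open cell. Recognition theorems of geometric topology then complete the proof.

## 2. THE RANK CHARACTERIZATION

Inequalities between vectors, weak or strict, are meant in every component, and $\mathbf 1=(1,\dots,1)$. In Sections 2–4 we assume that *the criteria are convex and differentiable, and $X$ is nonempty and compact.*

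For $x^*\in X$ the level set $\{x:\Phi(x)\le\Phi(x^*)\}$ lies in $X$. By convexity, all sets $\{x:\Phi(x)\le b\}$ are therefore compact. Minimizing $\sum_k\Phi^k$ on them shows that every nonempty one meets $X$. We denote

$$Y=\Phi(X),\qquad U=\Phi(R^n)+R^m_+=Y+R^m_+,\qquad K=\operatorname{conv}Y .$$

The set $U$ is closed and convex, and $Y\subset K\subset U$. Let $Y_p$ be the set of values of the properly efficient points, and let $B=Y\setminus Y_p$.

Suppose that $x,x'\in X$ have the same value $y$. Then each $\Phi^k$ is constant on $[x,x']$. Hence $x'$, like $x$, minimizes $z\mapsto\Phi^k(z)-\nabla\Phi^k(x)z$, and the gradients at $x$ and $x'$ agree. So the Jacobian is a function $J(y)$ on $Y$, which is continuous by compactness. Put

$$T(y)=\operatorname{range}J(y),\qquad L(y)=T(y)^\perp .$$

For $y\in Y$ and $\lambda\ge0$,

$$\lambda\in L(y)\iff y\text{ minimizes }\lambda^{\mathsf T}u\text{ on }U\iff y\text{ minimizes }\lambda^{\mathsf T}u\text{ on }K. \tag{2.1}$$

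Thus $Y_p$ is the set of all minimizers, on $U$ or on $K$, of the forms $\lambda^{\mathsf T}u$ with $\lambda>0$.

We call the criteria *tame* if their restrictions to some box containing $X$ in its interior are definable in a common o-minimal structure on the real field, see [22]. Analytic criteria are tame, and so are semialgebraic ones.

**2.1. Theorem.** *Let the criteria be convex, differentiable and tame, with a nonempty compact Pareto set. For an integer $\rho\ge0$ the following statements are equivalent:*

(a) *the Jacobian has rank $\rho$ at every properly efficient point;*

(b) *$Y$ is homeomorphic to the closed ball of dimension $\rho$;*

(c) *$Y$ is a topological $\rho$-manifold, possibly with boundary.*

*In this case $Y_p$ is the interior of the ball and $B$ is its boundary sphere. If the criteria are analytic, then $\Phi:X\to Y$ is a homeomorphism, so the same statements hold for $X$.*

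The last assertion is immediate. If two points of $X$ had the same value, analytic criteria would be constant on the line through them, and $X$ would be unbounded. Clearly (b) implies (c). We show next that (c) implies (a). The main implication, from (a) to (b), occupies Sections 3 and 4.

We will use Nash's bargaining solution as a retraction onto $Y$.

**2.2. Lemma.** *For $b\in\operatorname{int}U$ let $c(b)$ maximize $\prod_k(b_k-u_k)$ over $\{u\in U:u\le b\}$, and for $y\in Y$ let $c(y)=y$. Then $c$ is continuous on $Y\cup\operatorname{int}U$, and $c(\operatorname{int}U)=Y_p$. Moreover:*

(i) *every nonempty set $Y\cap\{u<b\}$, where $b\in(R\cup\{+\infty\})^m$, is contractible;*

(ii) *for every open $O\subset Y$, the inclusion $O\setminus B\to O$ is a weak homotopy equivalence. In particular, $Y_p$ is dense in $Y$.*

Proof. The maximum is taken over a compact set and it is positive. The maximizer is unique, since the logarithm of the product is strictly concave. It is the point $y<b$ of $U$ which minimizes $\mu^{\mathsf T}u$ on $U$ for

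$$\mu_k=1/(b_k-y_k),\quad k\in P. \tag{2.2}$$

This gives $c(\operatorname{int}U)=Y_p$.

Let $b^i\to b$ in $Y\cup\operatorname{int}U$. The points $c(b^i)$ lie in $Y$, and every limit point $w$ satisfies $w\le b$. If $b\in Y$, then $w=b$. If $b\in\operatorname{int}U$, then $\prod(b_k-w_k)\ge\prod(b_k-u_k)$ for all $u<b$ in $U$, so $w=c(b)$. Hence $c$ is continuous.

For (i), choose $b^0\in\operatorname{int}U$ with $b^0<b$. The homotopy $c((1-s)y+sb^0)$, $0\le s\le1$, is a contraction.

For (ii), the homotopy $c(y+s\mathbf 1)$ starts at the identity and maps $Y$ into $Y_p$ for every $s>0$. For small $s$ it keeps a given compact subset of $O$ inside $O$. Hence every map of a disc and its boundary into $(O,O\setminus B)$ can be deformed, as a map of pairs, into $O\setminus B$. ■

Proof that (c) implies (a). Let $y\in Y_p$ and $r=\dim T(y)$. The open sets $V_k=Y\cap\{u_k<y_k\}$ cover $Y\setminus\{y\}$, and their nonempty intersections are contractible by (i). The convex sets $\{t\in T(y):t_k<0\}$ cover $T(y)\setminus\{0\}$, because $T(y)$ is orthogonal to a positive vector.

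A group of differentiable convex criteria can be lowered simultaneously exactly when it has a common direction of descent. So the two covers have the same nerve. By the nerve theorem [16, Corollary 4G.3], $Y\setminus\{y\}$ is homotopy equivalent to $S^{r-1}$, where $S^{-1}=\emptyset$. Since $Y$ is contractible, $H_r(Y,Y\setminus\{y\})\ne0$. In a $\rho$-manifold with boundary this forces $r=\rho$. ■

## 3. THE PROPERLY EFFICIENT POINTS

Tameness is not used in this section.

**3.1. Lemma.** *Under* (a), *the set $Y_p$ is open in $Y$. It is a $C^1$ submanifold of $R^m$, with tangent spaces $T(y)$.*

Proof. The rank is lower semicontinuous and $Y_p$ is dense, so the rank is at most $\rho$ on $Y$. It therefore equals $\rho$ near a given $y\in Y_p$, and $L(w)$ depends continuously on $w\in Y$ near $y$.

Take a positive $\lambda\in L(y)$, and let $\lambda(w)$ be its orthogonal projection onto $L(w)$. Then $\lambda(w)>0$ for $w$ near $y$, so $Y_p$ is open. By (2.1),

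$$\lambda(w)^{\mathsf T}(w'-w)\ \ge\ 0\ \ge\ \lambda(w')^{\mathsf T}(w'-w).$$

Hence $\lambda^{\mathsf T}(w'-w)=o(|w'-w|)$ as $w,w'\to y$ in $Y$. The positive vectors of $L(y)$ span $L(y)$, so

$$\operatorname{dist}(w'-w,\,T(y))=o(|w'-w|). \tag{3.1}$$

Let $\tau$ and $\pi$ be the orthogonal projections onto $T(y)$ and $L(y)$. On a small open neighbourhood $V$ of $y$ in $Y_p$, the map $\tau$ is injective with a Lipschitz inverse. We may also assume that $\tau|T(w)$ and $\pi|L(w)$ are injective for $w\in V$.

On the open set $\{b\in\operatorname{int}U:c(b)\in V\}$ consider

$$b\mapsto(\tau c(b),\ \pi\mu(b))\in T(y)\times L(y),$$

where $\mu(b)\in L(c(b))$ is given by (2.2). This map is continuous and injective, so its image is open by invariance of domain. Thus $\tau(V)$ is open in $T(y)$. By (3.1), applied at $w\in V$, the inverse of $\tau|V$ is differentiable at $\tau w$. Its derivative $(\tau|T(w))^{-1}$ is continuous in $w$. ■

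For compact convex sets $\Lambda,F\subset R^m$ we introduce the compact set

$$Z(\Lambda,F)=\{w\in F:\ w\text{ minimizes }\lambda^{\mathsf T}u\text{ on }F\text{ for some }\lambda\in\Lambda\}.$$

Every $C^1$ manifold below is given a compatible $C^\infty$ structure, so that smooth vector fields and their flows make sense. A *cell* in a $d$-manifold is an open subset homeomorphic to $R^d$.

**3.2. Lemma.** *Let $M\subset F$ be a $C^1$ submanifold of $R^m$ and let $Z=Z(\Lambda,F)$. Suppose that no vector of $\Lambda$ is normal to $M$ at a point of $M\setminus Z$. Let $\varphi$ be a $C^1$ function such that $\nabla\varphi(F)\subset\Lambda$ and $\varphi|M$ has no critical point. Then, for every $\delta>0$, there is a smooth vector field $\xi$ on $M$ with $d\varphi(\xi)<0$ whose forward trajectories from $Z\cap M$ stay within distance $\delta$ of $Z$ as long as they exist.*

Proof. Let $\Lambda^+=\{t:\lambda^{\mathsf T}t\ge0\ \forall\lambda\in\Lambda\}$. If $w\in Z$, $u\in F$ and $w-u\in\Lambda^+$, then $u\in Z$. By compactness there is $\eta\in(0,\delta)$ such that

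$$u,w\in F,\quad \operatorname{dist}(w,Z)\le\eta,\quad w-u\in\Lambda^+\ \Longrightarrow\ \operatorname{dist}(u,Z)<\delta. \tag{3.2}$$

At a point of $M\setminus Z$, strict separation of $\Lambda$ from the normal space gives a tangent vector $t$ with $\lambda^{\mathsf T}t<0$ for all $\lambda\in\Lambda$. In particular $d\varphi(t)<0$. At a point of $M\cap Z$ choose any tangent vector with $d\varphi(t)<0$.

These conditions are open and convex. A partition of unity therefore gives a smooth $\xi$ with $d\varphi(\xi)<0$ everywhere, and with $-\xi\in\Lambda^+$ wherever the distance to $Z$ is at least $\eta$.

Suppose that a trajectory from $Z$ reaches a point $u$ at distance greater than $\eta$ from $Z$. Let $w$ be its last earlier position at distance $\eta$. Then $w-u\in\Lambda^+$, and (3.2) applies. ■

**3.3. Lemma.** *Let $M\subset F$ be a $C^1$ submanifold of $R^m$, and let $\Gamma$ be compact and convex with nonempty interior. Suppose that, for every $\gamma\in\Gamma$, the critical points of $\gamma^{\mathsf T}u$ on $M$ are exactly its minimizers on $F$. Then $Z(\Gamma,F)$ lies in a cell of $M$.*

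Proof. By assumption $Z=Z(\Gamma,F)\subset M$. Put $\varphi(u)=\bar\gamma^{\mathsf T}u+\theta|u|^2$, where $\bar\gamma\in\operatorname{int}\Gamma$ and $\theta>0$ is so small that $\nabla\varphi(F)\subset\Gamma$. A point $w$ is critical for $\varphi|M$ exactly when it minimizes $\nabla\varphi(w)^{\mathsf T}u$ on $F$. Hence the only critical point is the minimizer $w^*$ of $\varphi$ on $F$.

Choose $\delta>0$ such that $N=\{w\in M:\operatorname{dist}(w,Z)\le\delta\}$ is compact. Choose a cell $G$ containing $w^*$, and $\alpha>\varphi(w^*)$ with $N\cap\{\varphi\le\alpha\}\subset G$.

Apply Lemma 3.2 on $M\setminus\{w^*\}$. Multiply the resulting field by a smooth nonnegative function, with compact support in $M\setminus\{w^*\}$, which equals 1 on $N\cap\{\varphi\ge\alpha\}$. We obtain a complete flow $h_s$ on $M$. Its forward trajectories from $Z$ stay in $N$. Along them $\varphi$ never increases, and it decreases at a uniform rate while $\varphi\ge\alpha$. So $h_s(Z)\subset G$ for large $s$, and $h_s^{-1}(G)$ is the required cell. ■

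By Brown's theorem on monotone unions [1], a nonempty manifold in which every compact set lies in a cell is homeomorphic to a Euclidean space.

**3.4. Corollary.** *Under* (a), *$Y_p$ is homeomorphic to $R^\rho$.*

Proof. Since $L$ is continuous on $Y_p$, every compact subset of $Y_p$ lies in $Z(\Gamma,K)$ for some compact convex set $\Gamma$ of positive vectors with nonempty interior. By (2.1), Lemma 3.3 applies with $M=Y_p$ and $F=K$. ■

## 4. THE IMPROPERLY EFFICIENT POINTS

Corollary 3.4 does not give the theorem, since an open cell has many compactifications that are not manifolds. We have to determine how $B$ is attached. Assume (a), fix $y\in B$, and put

$$\psi(u)=\sum_{k\in P}\max\{0,u_k-y_k\}^2,\qquad M_s=\{w\in Y_p:\psi(w)=s\}.$$

The function $\psi$ is convex, differentiable and nondecreasing. On $Y$ it vanishes only at $y$.

For tame criteria, $Y$ and $B$ are compact definable sets. We use tameness only through the triangulation and trivialization theorems [22, Chapters 8 and 9]. The latter gives $a>0$ and a homeomorphism

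$$Q\times(0,a]\ \to\ Y\cap\{0<\psi\le a\},\qquad Q=Y\cap\{\psi=a\}. \tag{4.1}$$

It is the identity on $Q\times\{a\}$, it carries the second coordinate to $\psi$, and it carries $(Q\cap B)\times(0,a]$ onto $B\cap\{0<\psi\le a\}$. Thus $Y\cap\{\psi\le a\}$ is a cone over $Q$ with vertex $y$. The set $M_a=Q\setminus B$ is nonempty because $Y_p$ is dense.

**4.1. Proposition.** *For tame criteria satisfying* (a), *the set $M_a$ is homeomorphic to $R^{\rho-1}$.*

Proof. Adjoin the criterion $\Phi^0=\psi\circ\Phi$. This does not change the Pareto set. Since $\nabla\Phi^0$ is a nonnegative combination of the other gradients, it changes neither the properly efficient points nor the rank. The new set of Pareto values is the graph of $\psi$ over the old one.

For the rest of the proof, $Y,K,L,\dots$ refer to the enlarged problem. Then $\psi$ is the coordinate $u_0$, whose only minimizer on $K$ is $y$. Let $e$ be the corresponding unit vector. By (2.1),

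$$e\notin L(w)\quad\text{for } w\in Y_p. \tag{4.2}$$

So $M_s$ is a $C^1$ manifold of dimension $\rho-1$, with normal spaces $L(w)+Re$.

Let $A\subset M_a$ be compact and nonempty. By Brown's theorem it suffices to put $A$ into a cell. Take a compact neighbourhood $A'$ of $A$ in $M_a$. As in Corollary 3.4, choose $\Gamma$ with $A'\subset Z(\Gamma,K)\subset Y_p$. Since $y\notin Y_p$, we can fix $\varepsilon$ with

$$0<\varepsilon<\min\{u_0:u\in Z(\Gamma,K)\}\le a. \tag{4.3}$$

Put $K_\varepsilon=K\cap\{u_0\le\varepsilon\}$.

*Step 1: $Z(\Gamma,K_\varepsilon)$ lies in a cell $G$ of $M_\varepsilon$.* For $w\in M_\varepsilon$ let

$$I(w)=\{\sigma\in R:\ (\Gamma+\sigma e)\cap L(w)\ne\emptyset\}.$$

This set is convex, and by (4.3) it does not contain 0. So all its elements have the same sign.

Let $M^-$ consist of those $w\in M_\varepsilon$ for which $I(w)$ contains a negative number. It is closed in $M_\varepsilon$. Indeed, let $w^i\to w$ in $M_\varepsilon$ and $\sigma_i\in I(w^i)$, $\sigma_i<0$. By (4.2) the $\sigma_i$ are bounded. Any limit point belongs to $I(w)$ and is therefore negative.

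We check the assumption of Lemma 3.3 for $M=M_\varepsilon\setminus M^-$ and $F=K_\varepsilon$. Let $\gamma\in\Gamma$. If $w\in M$ is critical for $\gamma^{\mathsf T}u$, then $\gamma+\sigma e\in L(w)$ for some $\sigma$, which must be positive. So $w$ minimizes $\gamma^{\mathsf T}u+\sigma u_0$ on $K$. As $w_0=\varepsilon$, it minimizes $\gamma^{\mathsf T}u$ on $K_\varepsilon$.

Conversely, let $w$ minimize $\gamma^{\mathsf T}u$ on $K_\varepsilon$. The constraint $u_0\le\varepsilon$ satisfies Slater's condition at $y$. So there is $\sigma\ge0$ such that $w$ minimizes $(\gamma+\sigma e)^{\mathsf T}u$ on $K$ and $\sigma(w_0-\varepsilon)=0$. By (4.3), $\sigma>0$. Hence $w\in M_\varepsilon$ and $\sigma\in I(w)$. It follows that $w\notin M^-$ and that $w$ is critical. Lemma 3.3 now gives $G$.

*Step 2: $A'$ can be moved into $G$ through the level sets.* Let $\Lambda=\operatorname{conv}(\Gamma\cup\{e\})$ and $Z=Z(\Lambda,K)$. Every vector of $\Lambda$ other than $e$ is a positive multiple of some $\gamma+\sigma e$ with $\gamma\in\Gamma$, $\sigma\ge0$. Therefore

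$$A'\subset Z\subset Y_p\cup\{y\},\qquad Z\cap\{u_0=\varepsilon\}\subset Z(\Gamma,K_\varepsilon)\subset G .$$

Since $Y_p$ is open in $Y$, for small $\delta>0$ the compact set

$$N=\{w\in Y:\ \operatorname{dist}(w,Z)\le\delta,\ \varepsilon\le w_0\le a\}$$

lies in $Y_p$ and satisfies $N\cap\{u_0=\varepsilon\}\subset G$.

By (2.1) and (4.2), Lemma 3.2 applies with $M=Y_p$, $F=K$ and $\varphi=u_0$. A trajectory from $w\in A'$ stays in $N$ as long as $u_0\ge\varepsilon$, and on $N$ the function $u_0$ decreases at a uniform rate. So the trajectory crosses each $M_s$, $\varepsilon\le s\le a$, at exactly one point $h_s(w)$. The maps $h_s:A'\to M_s$ are embeddings, and $h_s(w)$ is continuous in $(s,w)$. Also, $h_a$ is the inclusion and $h_\varepsilon(A')\subset G$.

*Step 3.* Identify every $M_s$ with $M_a$ by (4.1). Then $h_s$ is an isotopy of a neighbourhood of $A$ in $M_a$, which starts with the inclusion and ends inside a cell. By the isotopy extension theorem [9, Corollary 1.2], an isotopy of a compact subset of a manifold which extends to a neighbourhood is induced by an isotopy of the manifold. So a homeomorphism of $M_a$ takes $A$ into a cell. Hence $A$ lies in a cell. ■

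**4.2. Lemma.** *Let $(Q,Q')$ be a pair of compact polyhedra such that $Q\setminus Q'$ is homeomorphic to $R^d$. Suppose that $O\setminus Q'\to O$ is a weak homotopy equivalence for every open $O\subset Q$. Then $Q'$ is homotopy equivalent to $S^{d-1}$.*

Proof. The set $Q\setminus Q'$ is dense, so $Q'=\emptyset$ if $d=0$. Let $d\ge1$, and let $N_1\supset N_2\supset\cdots$ be open regular neighbourhoods shrinking to $Q'$. The sets $N_i\setminus Q'$ have the homotopy type of $Q'$. They form a basis of neighbourhoods of infinity in $R^d$ in which all inclusions are homotopy equivalences. The complements of concentric closed balls form another such basis.

Choose four nested sets alternately from the two bases. Both composites of two consecutive inclusions are homotopy equivalences, so all three inclusions are. ■

We recall the theorems of topology that finish the argument.

(T1) If the link of every point of a compact polyhedron is homotopy equivalent to $S^{d-1}$, then the polyhedron is a closed topological $d$-manifold. For $d\ge5$ this is the theorem of Edwards and Cannon [3], [8], see also [11]. For $d\le4$ the polyhedron is even a piecewise linear manifold. This is classical for $d\le3$, and for $d=4$ it follows from Perelman's theorem [18].

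(T2) A closed topological $d$-manifold homotopy equivalent to $S^d$ is homeomorphic to $S^d$ [10], [18], [19].

(T3) Let $\Sigma\subset S^d$ be a topological $(d-1)$-sphere, $d\ge5$. Suppose that every point of $\Sigma$ has arbitrarily small open neighbourhoods $O$ for which the components of $O\setminus\Sigma$ are simply connected. Then $\Sigma$ is locally flat (Černavskii [4], Daverman [5], see [6, Chapter 7]).

(T4) A locally flat $(d-1)$-sphere in $S^d$ bounds a closed ball on each side [2].

Proof that (a) implies (b). If $\rho=0$, then $Y_p$ is a point and so is $Y$. Let $\rho\ge1$. Triangulate the pair $(Y,B)$, and let $W$ be the polyhedron obtained by gluing two copies of $Y$ along $B$.

Let $y\in B$, take $Q$ from (4.1), and put $Q'=Q\cap B$. The pair $(Q,Q')$ is triangulable. If $O$ is open in $Q$, then $O\times(0,a)$ is open in $Y$. So $O\setminus Q'\to O$ is a weak homotopy equivalence, by Lemma 2.2(ii). By Proposition 4.1 and Lemma 4.2, $Q$ is contractible and $Q'$ is homotopy equivalent to $S^{\rho-2}$.

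A neighbourhood of $y$ in $B$ is the cone over $Q'$. A neighbourhood in $W$ is the cone over $Q\cup_{Q'}Q$, which is homotopy equivalent to the suspension of $Q'$, hence to $S^{\rho-1}$. The points of $W\setminus B$ have Euclidean neighbourhoods. The homotopy type of the base of a conical neighbourhood depends only on the point, by the nesting argument of Lemma 4.2. So (T1) applies, and $B$ and $W$ are closed manifolds of dimensions $\rho-1$ and $\rho$.

By Corollary 3.4 and Lemma 4.2, now applied to $(Y,B)$, the set $B$ is homotopy equivalent to $S^{\rho-1}$. Since $Y$ is contractible, $W$ is homotopy equivalent to $S^\rho$. By (T2), both are spheres.

The sphere $B$ is locally flat in $W$. For $\rho\le4$ both are piecewise linear manifolds, and this follows from the Schoenflies theorem in the links, which have dimension at most 3. For $\rho\ge5$ it follows from (T3), since removing $B$ from the doubled neighbourhood $\{\psi<s\}$ of $y$, $s\le a$, leaves two copies of $R^{\rho-1}\times(0,s)$.

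Finally, $Y_p$ is a component of $W\setminus B$ and its closure is $Y$. By (T4), $Y$ is a closed ball with boundary $B$. This completes the proof of Theorem 2.1. ■

## 5. COMPARISONS WITH CLASSICAL RESULTS

For a convex analytic criterion, the directions of constancy form a subspace $D_k$ independent of the point, see [24]. Directions common to all $D_k$ have no effect on the problem, and they are removed by restricting it to $(\bigcap_kD_k)^\perp$. After this reduction, compactness is automatic if the individual minima exist.

**5.1. Corollary.** *Let the criteria be convex and analytic, let each attain its minimum, and let $\bigcap_kD_k=\{0\}$. Then $X$ is nonempty and compact. It is a ball if, and only if, the Jacobian has constant rank on the properly efficient points.*

Proof. The minimizers of $\Phi^k$ form a translate of $D_k$, so $\Phi^k$ has bounded level sets on $D_k^\perp$. Hence $\sum_k\Phi^k$ has bounded level sets, and $X\ne\emptyset$.

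Closedness follows from the direction test of [24, (3.3)]. If $x\notin X$, let $x+d$ dominate $x$. For each $k$, either $\nabla\Phi^k(x)d<0$ or $d\in D_k$, and the first case occurs at least once. The same is true at all points near $x$, so none of them is in $X$.

Suppose that $x^i\in X$ and $|x^i|\to\infty$. Passing to a subsequence, we may assume that $\Phi^k(x^i)$ is bounded for $k\in S$ and tends to $+\infty$ for $k\notin S$. The projections $z^i$ of $x^i$ onto $(\bigcap_{k\in S}D_k)^\perp$ are then bounded, so $S\ne P$. We have $\Phi^k(z^i)=\Phi^k(x^i)$ for $k\in S$, and eventually $\Phi^k(z^i)<\Phi^k(x^i)$ for $k\notin S$. This contradicts $x^i\in X$. Now Theorem 2.1 applies. ■

It is shown in [14] that, for $n\ge m$ and $n\ge2m-3$, almost every linear perturbation of a strongly convex $C^2$ problem has a simplex as its Pareto set. For analytic criteria we can find all pairs $(m,n)$ for which a ball is generic.

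**5.2. Corollary.** *Let $m\ge2$, and consider the perturbed criteria $\Phi(x)+Ax$, where $A$ is an $m\times n$ matrix.*

(i) *If $m\ge2n$ or $n\ge2m-3$, and the criteria are analytic and strongly convex, then for almost every $A$ the Pareto set is a ball of dimension $\min\{n,m-1\}$.*

(ii) *For every other pair $(m,n)$ there are strongly convex quadratic criteria such that, for all small $A$, the Pareto set is not a manifold, with or without boundary.*

Proof. Put $r=\min\{n,m-1\}-1$, $p=m-r\ge2$ and $q=n-r\ge1$. The condition in (i) is equivalent to $pq>n$. The matrices of rank at most $r$ form a finite union of manifolds of codimension at least $pq$. So, if $pq>n$, the perturbed Jacobian avoids them for almost every $A$. Its rank is then $r+1$ at all properly efficient points, and Corollary 5.1 gives (i).

Let $pq\le n$. Choose an $m\times n$ matrix $C$ of rank $r$ with $\mathbf 1^{\mathsf T}C=0$, and an orthogonal basis $\lambda^1=\mathbf 1,\lambda^2,\dots,\lambda^p$ of $\ker C^{\mathsf T}$. Choose mutually orthogonal $q$-dimensional subspaces $N_1=\ker C,N_2,\dots,N_p$ of $R^n$, and symmetric matrices $S_1=I,S_2,\dots,S_p$ with $S_iN_1=N_i$. For small $\theta>0$ put

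$$H_k=I+\theta\sum_{i\ge2}\lambda^i_kS_i,\qquad \Phi^k(x)=(Cx)_k+\tfrac12x^{\mathsf T}H_kx .$$

Then $\sum_k\lambda^i_kH_k$ is a positive multiple of $S_i$. Hence the $pq$ linear forms $h\mapsto d_j^{\mathsf T}(\sum_k\lambda^i_kH_k)h$, where the $d_j$ are a basis of $\ker C$, are independent. This says that the Jacobian is transversal at $x=0$ to the manifold of matrices of rank $r$.

For every small $A$ there is therefore a point $x^*$ near 0 at which the rank is $r$ and a multiplier close to $\mathbf 1$ exists. Near $x^*$, the points of rank $r$ form a manifold of dimension $n-pq<r$. If the Pareto set were a manifold, Theorem 2.1 would make the properly efficient points an $r$-manifold of points of rank $r$ containing $x^*$. This is impossible. ■

Next we turn to criteria that are far from strictly convex. Hyperplanes $a_k^{\mathsf T}x=b_k$, $k\in P$, divide $R^n$ into relatively open faces. The union of the bounded faces is the *bounded complex*. The arrangement is *essential* if the $a_k$ span $R^n$. For $x\in R^n$, delete the hyperplanes through $x$, and let $C(x)$ be the recession cone of the region of the remaining arrangement which contains $x$.

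**5.3. Corollary.** *The bounded complex of an essential real arrangement is homeomorphic to a ball if, and only if, all those cones $C(x)$ which are linear subspaces have the same dimension. In particular, it is an $n$-dimensional ball if every $n$ of the normals $a_k$ are linearly independent and no point lies on all the hyperplanes.*

Proof. Put $r_k(x)=a_k^{\mathsf T}x-b_k$ and $\Phi^k=r_k^2$. These criteria satisfy the assumptions of Corollary 5.1.

A point $x$ fails to be Pareto minimal exactly when some $d\ne0$ satisfies $r_k(x)a_k^{\mathsf T}d\le0$ for all $k$, and $a_k^{\mathsf T}d=0$ whenever $r_k(x)=0$. This means that $-d$ is a direction of recession of the face containing $x$. So $X$ is the bounded complex.

We have $C(x)=\{d:\nabla\Phi^k(x)d\ge0\ \forall k\in P\}$. By Stiemke's theorem of the alternative, $x$ is properly efficient exactly when this cone is a subspace. The rank is then $n-\dim C(x)$. This proves the first assertion.

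Under the assumptions of the second, the normals with $r_k(x)\neq0$ at a properly efficient point form a nonempty dependent family. It has more than $n$ members, so the rank is $n$. ■

Remark. Dong's theorem [7] assumes both that every $n$ normals are independent and that no $n+1$ hyperplanes meet. Corollary 5.3 permits intersections of any multiplicity and gives the exact condition. On the other hand, [7] also covers uniform oriented matroids which are not realizable by hyperplanes.

**5.4. Example.** Consider

$$\Phi^1=x_1^2,\qquad \Phi^2=x_2^2,\qquad \Phi^3=(1-x_1-x_2)^2 .$$

The Pareto set is a triangle, whose interior consists of the properly efficient points. The rank is 2 there, but it drops to 1 at the vertices. The weights $(1,0,0)$ belong to a whole side, and the corresponding Hessian is singular. So constancy of the rank on all of $X$ is not necessary for a ball, and the weights need not parametrize it.

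**5.5. Example.** Consider

$$\Phi^1=(x_1-1)^2,\quad \Phi^2=(x_1+1)^2,\quad \Phi^3=(x_2-x_1)^2,\quad \Phi^4=(x_2+x_1)^2 .$$

Here $X=\{x:|x_2|\le|x_1|\le1\}$ consists of two triangles meeting at the origin. The origin is properly efficient, with equal weights, and has rank 1. The interior points of the triangles have rank 2. Thus (a) fails at a single point, and $X$ is pinched there.

Conclusions. For convex analytic criteria with a nonempty compact Pareto set, the gradients at the solutions of Karlin's condition decide whether that set is a ball. When it is, the Pareto minima missed by the condition form exactly its boundary sphere. We do not know whether tameness can be omitted from Theorem 2.1, or whether the ball is always a piecewise linear one.

## References

[1] *M. Brown:* The monotone union of open $n$-cells is an open $n$-cell. Proceedings of the American Mathematical Society 12 (1961), 812–814.

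[2] *M. Brown:* Locally flat imbeddings of topological manifolds. Annals of Mathematics 75 (1962), 331–341.

[3] *J. W. Cannon:* Shrinking cell-like decompositions of manifolds. Codimension three. Annals of Mathematics 110 (1979), 83–112.

[4] *A. V. Černavskii:* Coincidence of local flatness and local simple-connectedness for embeddings of $(n-1)$-dimensional manifolds in $n$-dimensional manifolds when $n>4$. Matematicheskii Sbornik 91 (1973), 279–286 (In Russian).

[5] *R. J. Daverman:* Locally nice codimension one manifolds are locally flat. Bulletin of the American Mathematical Society 79 (1973), 410–413.

[6] *R. J. Daverman, G. A. Venema:* Embeddings in Manifolds. American Mathematical Society, Providence, 2009.

[7] *X. Dong:* The bounded complex of a uniform affine oriented matroid is a ball. Journal of Combinatorial Theory A 115 (2008), 651–661.

[8] *R. D. Edwards:* The topology of manifolds and cell-like maps. Proceedings of the International Congress of Mathematicians (Helsinki, 1978), 111–127.

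[9] *R. D. Edwards, R. C. Kirby:* Deformations of spaces of imbeddings. Annals of Mathematics 93 (1971), 63–88.

[10] *M. H. Freedman:* The topology of four-dimensional manifolds. Journal of Differential Geometry 17 (1982), 357–453.

[11] *D. E. Galewski, R. J. Stern:* Classification of simplicial triangulations of topological manifolds. Annals of Mathematics 111 (1980), 1–34.

[12] *B. Gebken, S. Peitz, M. Dellnitz:* On the hierarchical structure of Pareto critical sets. Journal of Global Optimization 73 (2019), 891–913.

[13] *A. M. Geoffrion:* Proper efficiency and the theory of vector maximization. Journal of Mathematical Analysis and Applications 22 (1968), 618–630.

[14] *N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto:* Topology of Pareto sets of strongly convex problems. SIAM Journal on Optimization 30 (2020), 2659–2686.

[15] *N. Hamada, S. Ichiki:* Simpliciality of strongly convex problems. Journal of the Mathematical Society of Japan 73 (2021), 965–982.

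[16] *A. Hatcher:* Algebraic Topology. Cambridge University Press, 2002.

[17] *S. Karlin:* Mathematical Methods and Theory in Games, Programming and Economics, Vol. I. Addison-Wesley, Reading, 1959.

[18] *J. Morgan, G. Tian:* Ricci Flow and the Poincaré Conjecture. American Mathematical Society, Providence, 2007.

[19] *M. H. A. Newman:* The engulfing theorem for topological manifolds. Annals of Mathematics 84 (1966), 555–571.

[20] *B. Peleg:* Topological properties of the efficient point set. Proceedings of the American Mathematical Society 35 (1972), 531–536.

[21] *S. Smale:* Global analysis and economics I. In: Dynamical Systems (M. M. Peixoto, ed.), Academic Press, New York, 1973, 531–544.

[22] *L. van den Dries:* Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

[23] *T. Zaslavsky:* Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. Memoirs of the American Mathematical Society 154 (1975).

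[24] *S. Zlobec:* Two characterizations of Pareto minima in convex multicriteria optimization. Aplikace Matematiky 29 (1984), 342–349.
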